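# When any number of centers can fail: Approximating the metric p-center problem with independent, unannounced failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the location of p centers that fail independently, for customers who discover a failure only on arrival and then go on to another center. Distances are metric, and a customer who is not served pays a common penalty, not smaller than any distance. The goal is to minimize the largest expected cost of a customer. The p-next center problem allows for one failure on a customer's trip; here any number can occur.

When customers follow their best routes, we give a polynomial-time algorithm whose approximation factor is an absolute (and large) constant. It allows arbitrary site-dependent failure probabilities and customer weights, and it opens exactly p centers. When customers always move to the closest center not yet tried, we find a threshold. For a fixed common failure probability q < 1 and arbitrary sets of customers and sites, a constant factor is attainable if and only if q < 1/2, assuming P ≠ NP. If customers are unweighted and every site is also a customer, a constant factor is attainable whenever the failure probabilities are bounded away from 1.

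**Keywords:** Discrete Location, p-center, Reliability, Incomplete Information, Approximation Algorithms.

## 1 Introduction: Location for customers who have to search

The p-center problem asks for p centers that minimize the largest distance from a customer to her closest center. For metric distances its approximability is settled. Unless P = NP, the best factor is 2 when customers and candidate sites coincide, and 3 in general (see [13]).

In an emergency, a center may be out of service without its customers knowing it. Albareda-Sambola, Hinojosa, Marín and Puerto [1] introduced the p-next center problem for this situation. A customer $i$ travels to her closest center $j$ and, finding it closed, goes on to the center $k$ closest to $j$. The model assumes that $k$ works. In Section 6.2 of [1], a failure probability $q$ is added and the cost becomes $d_{ij}+qd_{jk}$. These are the first two terms of the expected length of a search that continues until a working center is found. After a large disaster the remaining terms may well dominate. We keep all of them, and let every site have its own failure probability.

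Work on the p-next center problem has concentrated on formulations and heuristics; see [15] and the review in [11]. Location with failure probabilities goes back to Drezner [9]. Customers without information on failures were studied by Berman, Krass and Menezes, for the median objective [3] and for both objectives on a line [4]. Models and solution methods for total cost objectives appear in [2, 18].

The approximation guarantees that we know of concern customers who are told which centers work. Constant factors exist for the center objective when each customer needs a prescribed number of nearby centers [14]. They also exist for total expected cost with a common failure probability [7, 17]. For the expectation of the largest distance, which is a different objective from ours, [10] gives algorithms that are exponential in p. To our knowledge, no polynomial-time constant-factor algorithm has been published for the largest expected cost, with or without information.

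We obtain three results, all for metric distances, independent failures and a common penalty not smaller than any distance.

- If customers follow their best routes, the problem has a constant-factor approximation for arbitrary failure probabilities and weights. The same holds for informed customers (Theorem 2.1).
- Under the rule of [1], which always moves to the closest untried center, a constant factor is attainable in two cases (Theorem 2.2). One is the setting of [1], where every site is a customer and there are no weights, with probabilities bounded away from 1. The other is the general setting, with probabilities bounded by a constant below 1/2.
- In the general setting the value 1/2 is sharp. Approximation within a logarithmic factor is NP-hard at 1/2, and the hardness factor is superpolynomial between 1/2 and 1 (Theorem 2.3).

The first result has to overcome two obstacles. An expected cost is a sum over all distance scales, so applying the threshold method of [13] to each scale loses a factor equal to the number of scales. We use the following alternative instead. At each scale, a group of customers is either far from all other groups, and then has the surrounding sites to itself, or close to another group, whose centers then provide all the backup that it needs at that scale.

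The second obstacle is that nearby centers are of little use unless many of them lie on one short route. A constant-factor loss in their number cannot be tolerated, because it replaces a failure probability by a root of it. We show by an exchange argument that it is enough to set aside, in advance, one short tree of sites for each group and scale.

Several ingredients are borrowed. Representatives are selected as in [13, 16], and grouping them with their neighbors resembles a step of [8]. Routes made of geometrically growing trees come from the minimum latency problem [5]. The trees are computed with Garg's algorithm [12].

Section 2 states the problem and the theorems, and proves the hardness result. Sections 3 and 4 construct the groups and the trees, and Section 5 completes the algorithm. Section 6 treats the closest-center rule, and Section 7 concludes.

## 2 Problem definition, notation and inapproximability

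Let $A$ be a finite set of customers and $J$ a set of $n$ candidate sites. The two sets may overlap. Distances $d_{ij}\ge 0$ on $A\cup J$ are symmetric, satisfy the triangle inequality, and have $d_{ii}=0$. Distinct points may be at distance zero. At most one center is opened at each site. A center at $j$ fails with probability $q_j\in[0,1]$, independently of the others. We are also given an integer $p\le n$, weights $w_i>0$, and a penalty $\pi>0$ that is not smaller than any distance. All data are rational. We write
$$q(X)=\prod_{j\in X}q_j,\qquad B(i,r)=\{j\in J: d_{ij}\le r\},\qquad \bar q=\max_{j\in J}q_j .$$

Let $Q\subseteq J$ be the set of centers. A *route* for customer $i$ is a sequence $j_1,\dots,j_m$ of $m\ge0$ distinct centers. She follows it until she finds a working center, and pays $\pi$ if she finds none. With $j_0=i$, $P_0=1$ and $P_k=q_{j_1}\cdots q_{j_k}$, the expected cost is
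$$\sum_{k=0}^{m-1}P_k\,d_{j_kj_{k+1}}+\pi P_m. \tag{1}$$

We consider three costs.

- $C_i(Q)$ is the minimum of (1) over all routes.
- $N_i(Q)$ is the cost under the *closest-center rule*. The route contains all of $Q$ and always moves to a closest center not yet tried. Our results hold however ties are broken.
- $I_i(Q)$ is the cost of an informed customer, who goes directly to the closest working center and pays $\pi$ if there is none:
$$I_i(Q)=\int_0^\pi q\big(Q\cap B(i,r)\big)\,dr. \tag{2}$$

Clearly $I_i(Q)\le C_i(Q)\le N_i(Q)$, and neither $I_i$ nor $C_i$ increases when centers are added. For $c\in\{C,N,I\}$, the problem is
$$(\mathrm P_c)\qquad \min_{Q\subseteq J,\ |Q|\le p}\ \max_{i\in A}\ w_i\,c_i(Q).$$
The results below also hold if $|Q|=p$ is required.

**Example 2.1** *Place a customer at point 0 of a line, centers at $2,4,\dots,2^g$, and $L$ more centers at $-3$, all with failure probability $q<1$. Trying only the centers at $-3$ costs $3+\pi q^L$, which is at most 4 for large $L$. The closest-center rule leads the customer to the right, and costs at least $\sum_{k=1}^{g-1}(2q)^k$. This sum is bounded in $g$ exactly when $q<1/2$.*

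**Theorem 2.1** *For arbitrary failure probabilities and weights, $(\mathrm P_C)$ and $(\mathrm P_I)$ can be approximated within a factor $10^4$ in deterministic polynomial time. For $(\mathrm P_C)$, the algorithm also returns routes that meet this guarantee.*

**Theorem 2.2** *Problem $(\mathrm P_N)$ can be approximated in deterministic polynomial time within a factor*

*(a) $55\cdot10^4/(1-\bar q)^3$, if $J\subseteq A$, all weights are equal and $\bar q<1$;*

*(b) $2\cdot10^4/(1-2\bar q)$, for arbitrary $A$, $J$ and weights, if $\bar q<1/2$.*

These theorems are proved in Sections 3 to 6. We first show that part (b) cannot be extended.

**Theorem 2.3** *Fix a rational $q\in[1/2,1)$. Consider $(\mathrm P_N)$ with unit weights, arbitrary $A$ and $J$, and $q_j=q$ for all $j$. There is $\varepsilon>0$ such that it is NP-hard to approximate this problem within $\varepsilon\log n$ if $q=1/2$, and within $2^{\varepsilon n^{1/3}}$ if $q>1/2$.*

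**Proof:**

We reduce from Vertex Cover. Let $g$ be the number of vertices plus edges of the given graph. Let $H$ consist of $g$ disjoint copies of it, and let $k$ be $g$ times the given bound. The vertex cover number then satisfies either $\tau(H)\le k$ or $\tau(H)\ge k+g$. Let $\nu$ be the number of vertices of $H$. We may assume $k\le\nu$.

Distances are shortest-path distances in the following network.

- There is a hub holding $L$ sites.
- For each vertex $v$ of $H$ there is a point $v$ holding one site, its *guard*. A customer $b_v$ is joined to $v$ by a link of length 2 and to the hub by a link of length 3.
- For each edge $e=uv$ of $H$ there is a customer $e$, joined to $u$ and $v$ by links of length 3.
- A *ray* is a pendant path with $g$ sites, at depths $4,8,\dots,2^{g+1}$. Two rays are attached to each point $v$, and one to each customer $e$.

The diameter $\Delta$ is at most $2^{g+2}+16$. Choose $L=O(g)$ so that $q^Ln\Delta\le1$. Then $n=O(g^3)$. Set $p=n-\nu-k$ and $\pi=q^{-p}$. Since $p\ge L$, we have $\pi\ge\Delta$.

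*Suppose $\tau(H)\le k$.* Take a vertex cover $K$ of size exactly $k$. Close the guard of each $v\notin K$, and the first site of both rays of each $v\in K$. This closes $\nu+k$ sites and leaves exactly $p$ centers.

Each customer $b_v$ goes first to her guard if it is open, and to the hub otherwise. Each customer $e$ goes first to an open guard. From an open guard, the hub is at distance 5 and every other center is at distance at least 6. So every customer who is still searching reaches the hub within distance 8, and tries its $L$ centers. Her cost is at most $8+q^Ln\Delta+\pi q^p\le10$.

*Suppose $\tau(H)\ge k+g$,* and let $|Q|\le p$. Call a ray *intact* if all its sites are open. A *trap* is either a vertex with an open guard and an intact ray, or an edge with two closed guards and an intact ray.

Assume there is no trap, and let $K$ be the set of vertices with open guards. Each vertex outside $K$ accounts for a closed site, each vertex in $K$ for two, and each edge not covered by $K$ for one. At least $\nu+\tau(H)$ sites are therefore closed. Hence $|Q|\le p-g$, and the penalty term alone is at least $q^{-g}$.

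Assume now that a vertex $v$ is a trap. Customer $b_v$ goes to its guard. Fix an intact ray of $v$; if both are intact, take the one she enters first. While she is at depth $h\ge0$ on the other ray, the first site of the fixed ray is at distance $h+4$, and all untried sites outside the two rays are at distance at least $h+5$. So she tries some number $m\ge0$ of sites of the other ray and then enters the fixed one. She follows it to its end, because from depth $h$ its next site is at distance $h$ and all other untried sites are farther.

If an edge $e$ is a trap, customer $e$ enters her ray at once and follows it in the same way. In this case put $m=0$.

A customer who has tried $l$ sites of a ray has travelled at least $2^{l+1}$. Summing over the sites at which she may stop, her cost is at least
$$2(1-q)\Big(\sum_{l=1}^m(2q)^l+q^m\sum_{l=1}^g(2q)^l\Big).$$
For $q=1/2$ this equals $m+2^{-m}g\ge\log_2g$. For $q>1/2$, fix $\gamma>0$ with $2q^{1+\gamma}>1$. If $m\ge\gamma g$, the first term in the bracket is at least $(2q)^{\gamma g}$. Otherwise the second is at least $(2q^{1+\gamma})^g$.

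The ratio between the optimal values in the two cases is thus $\Omega(\log g)$ for $q=1/2$, and $2^{\Omega(g)}$ for $q>1/2$. Q.E.D.

## 3 A hierarchy of customers using isolation and merging

Sections 3 to 5 deal with a decision version of $(\mathrm P_C)$. Each customer has a target $R_i>0$. The targets are *achievable* if some $Q^*$ with $|Q^*|\le p$ has $C_i(Q^*)\le R_i$ for all $i$. For achievable targets we will find at most $p$ centers, and routes of cost at most $9360R_i$.

Until the end of Section 5 we assume that
$$q_j=\eta^{a_j},\qquad \eta=1-\frac1{50n},\qquad a_j\in\{0,1,\dots,M\}, \tag{3}$$
and running times may depend polynomially on $M$.

A customer with $64R_i>\pi$ can use the empty route, so we remove such customers and assume that some remain. Define the scales
$$r_t=4^{t-T}\pi,\qquad t=0,\dots,T,$$
where $T$ is the least integer for which $r_0<64\min_iR_i$. Let $t_i$ be the least $t$ with $r_t\ge64R_i$. Then $1\le t_i\le T$ and
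$$64R_i\le r_{t_i}<256R_i. \tag{4}$$

We select some customers as *representatives* and arrange them in a forest. Each node has a level and is a set of representatives. The nodes of level $t$ partition the representatives chosen up to that level. The distance between two sets is the least distance between their elements. Level 0 is empty. For $t=1,\dots,T$, do the following.

1. Join two nodes of level $t-1$ if their distance is at most $2r_t$.
   - A node with no neighbor gets a parent of level $t$ with the same elements. This parent is called *isolated*.
   - Partition the other nodes into stars with at least two vertices each, by taking a minimal edge cover. The nodes of each star get their union as a common parent of level $t$. This parent is called *merged*.
2. Scan the customers with $t_i=t$ in nondecreasing order of $R_i$. If $i$ is within distance $2r_t$ of a representative $u$ already chosen, then $i$ *follows* $u$. Otherwise $i$ becomes a representative and $\{i\}$ becomes a leaf of level $t$. Leaves also count as isolated nodes.

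For a representative $i$ and $t\ge t_i$, let $S_t(i)$ be the node of level $t$ containing $i$. The *region* of an isolated node $S$ of level $t$ is
$$\mathrm{Reg}(S)=\bigcup_{i\in S}B(i,r_t).$$
Merged nodes have no region.

**Proposition 3.1**

*(i) A node of level $t$ has diameter at most $16r_t$.*

*(ii) Two distinct isolated nodes have disjoint regions, unless one is an ancestor of the other.*

*(iii) If $i$ follows $u$, then $R_u\le R_i$ and $d_{iu}<512R_i$.*

**Proof:**

(i) By induction, the union of a star has diameter at most $3\cdot16r_{t-1}+2\cdot2r_t=16r_t$. The other cases are immediate.

(ii) Let $S$ be isolated, of level $t$. We claim that every representative $u\notin S$ is at distance more than $2r_t$ from $S$. If $S$ is not a leaf and $t_u<t$, this follows from step 1. Otherwise, for each $i\in S$, the later of $i$ and $u$ was chosen at level $t$ or above, and it follows from step 2.

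Now let $S'$ be an isolated node of level $t'\le t$ outside the subtree of $S$. It is disjoint from $S$, so their distance exceeds $2r_t\ge r_t+r_{t'}$.

(iii) Customers are scanned in nondecreasing order of their targets over the whole process. The distance bound follows from (4). Q.E.D.

## 4 A reduced set of sites using short trees

We begin with a lower bound on the cost of a route. Suppose that $Q^*$ achieves the targets, and fix a best route for each customer. Let $X_i(r)\subseteq Q^*$ be the set of centers that the route of $i$ reaches within length $r$. Then $X_i(r)\subseteq B(i,r)$. By the triangle inequality, every nonempty subset of $X_i(r)$ is the vertex set of a path of length at most $r$.

If $r<\pi$ and all centers in $X_i(r)$ fail, customer $i$ pays more than $r$. Therefore
$$\int_0^\pi q(X_i(r))\,dr\le R_i. \tag{5}$$

We now reserve a set of sites $Z_S$ for each isolated node $S$, without knowing $Q^*$. We use the following result of Garg [12]; see also [6]. *Given an undirected graph with nonnegative edge lengths and an integer $\kappa$, one can find in polynomial time a tree with at least $\kappa$ vertices whose length is at most twice the minimum length of such a tree.*

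For $F\subseteq J$ and $r>0$, define the *test* of $(F,r)$ as follows. Let $\kappa$ be the least integer with $\eta^\kappa\le1/8$. Replace each $j\in F$ by $a_j$ copies at mutual distance zero, and run Garg's algorithm on the complete graph of all copies. The test succeeds if there are at least $\kappa$ copies and the tree found has length at most $2r$. It has two properties.

- If it succeeds, the sites with a copy in the tree form a set $Z\subseteq F$ with $q(Z)\le1/8$, and $Z$ has a spanning tree of length at most $2r$.
- It succeeds whenever some $Y\subseteq F$ with $q(Y)\le1/8$ is the vertex set of a path of length at most $r$.

Process the isolated nodes in nondecreasing order of level. For a node $S$ of level $t$, let $F_S$ be the set of sites of $\mathrm{Reg}(S)$ not reserved by its descendants. For each $\lambda\in\{q_j:j\in F_S\}$, test $(\{j\in F_S:q_j\le\lambda\},r_t)$. Let $\lambda_S$ be the least value for which the test succeeds, and let $Z_S$ be the set it returns. If no test succeeds, put $\lambda_S=\infty$ and $Z_S=\emptyset$.

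The sets $Z_S$ are pairwise disjoint, by construction and Proposition 3.1(ii). They also satisfy:

**(Z1)** Every nonempty subset of $Z_S$ is the vertex set of a path of length at most $4r_t$, obtained by doubling and shortcutting the tree.

**(Z2)** If $Z_S\neq\emptyset$, then $q(Z_S)\le1/8$, and $q_j\le\lambda_S$ for all $j\in Z_S$.

**(Z3)** If $Y\subseteq F_S$ is empty or is the vertex set of a path of length at most $r_t$, and $q_j<\lambda_S$ for all $j\in Y$, then $q(Y)>1/8$.

Let $Q$ be a set of reserved sites and $S$ any node. We write $Q(S)$ for the sites of $Q$ reserved by $S$ or its descendants, and put $f_Q(S)=q(Q(S))$. If $S$ is isolated, $S^-$ denotes its only child. For a leaf we set $f_Q(S^-)=1$.

The next proposition shows that little is lost by opening only reserved sites. At each isolated node, the failure probability either is comparable with that of $Q^*$, or drops by a factor larger than the ratio between consecutive scales.

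**Proposition 4.1** *There is a set $Q$ of reserved sites with $|Q|\le|Q^*|$ such that, for every isolated node $S$ of level $t$ and every $i\in S$,*
$$f_Q(S)\le\max\Big\{8\,q(X_i(r_t)),\ \tfrac18f_Q(S^-)\Big\}. \tag{6}$$

**Proof:**

Place a token on each site of $Q^*$. All tokens are initially *loose*. A loose token stays on its original site, and a *fixed* token never moves again.

Process the isolated nodes in nondecreasing order of level. At a node $S$ of level $t$, let $X$ be a set that minimizes $q(X)$ among the sets $X_i(r_t)$, $i\in S$. Note that $X\subseteq\mathrm{Reg}(S)$. Perform two steps.

1. Fix all tokens lying on $Z_S$.
2. While $Z_S$ has a vacant site and there is a loose token on some $j\in X$ with $q_j\ge\lambda_S$, move that token to the vacant site and fix it.

Let $Q$ be the set of sites that hold fixed tokens at the end. Tokens always occupy distinct sites, and $|Q|\le|Q^*|$. By (Z2), no token moves to a site with a larger failure probability. Moreover, a token fixed at a node had its original site in the region of that node.

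Consider the moment just after $S$ has been processed. If $Z_S$ is nonempty and fully occupied, then $f_Q(S)=q(Z_S)f_Q(S^-)\le f_Q(S^-)/8$, and (6) holds.

Otherwise, let $Y$ be the set of sites of $X$ whose original tokens are still loose. Every $j\in Y$ has $q_j<\lambda_S$, because step 2 stopped with a vacant site or $\lambda_S=\infty$. No site of $Y$ is reserved by a descendant of $S$, since its token would have been fixed there. Thus $Y\subseteq F_S$, and (Z3) gives $q(Y)>1/8$.

Each token from $X\setminus Y$ has been fixed at a node, already processed, whose region meets $\mathrm{Reg}(S)$. By Proposition 3.1(ii), that node is $S$ or a descendant of $S$. These tokens therefore occupy distinct sites of $Q(S)$, each at least as reliable as the original one. Hence
$$f_Q(S)\le q(X\setminus Y)=\frac{q(X)}{q(Y)}\le8\,q(X),$$
and (6) follows from the choice of $X$. Q.E.D.

## 5 An algorithm using dynamic programming

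Call a set $Q$ of reserved sites *admissible* if
$$|Q|\le p, \tag{7}$$
$$f_Q(S)\le\tfrac18\quad\text{for every leaf }S, \tag{8}$$
$$\Phi_i(Q):=\sum_{t=t_i}^Tr_t\,f_Q(S_t(i))\le86R_i\quad\text{for every representative }i. \tag{9}$$
Every subtree contains a leaf, so (8) implies $f_Q(S)\le1/8$ for all nodes. We show that an admissible set exists, that it can be found, and that it gives short routes.

**Proposition 5.1** *If the targets are achievable, an admissible set exists.*

**Proof:**

Take $Q$ from Proposition 4.1, so that (7) holds. For a representative $i$, let $\xi_t=q(X_i(r_t))$. The integrand in (5) is nonincreasing, and $r_t-r_{t-1}=\frac34r_t$. Therefore
$$r_t\xi_t\le R_i\quad\text{for all }t,\qquad\sum_{t=1}^Tr_t\xi_t\le\tfrac43R_i .$$
By (4), $\xi_{t_i}\le1/64$. So (6) gives (8) at every leaf.

Put $\varphi_t=r_tf_Q(S_t(i))$. Then $\varphi_{t_i}\le r_{t_i}/8\le32R_i$. Let $t>t_i$. If $S_t(i)$ is merged, it has a child other than $S_{t-1}(i)$. The centers of that child are distinct from those of $S_{t-1}(i)$, and they all fail with probability at most $1/8$. Thus $\varphi_t\le\varphi_{t-1}/2$. If $S_t(i)$ is isolated, (6) applies. In both cases,
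$$\varphi_t\le\tfrac12\varphi_{t-1}+8r_t\xi_t .$$
Summing over $t$ gives $\Phi_i(Q)\le32R_i+\frac12\Phi_i(Q)+\frac{32}3R_i$. Hence $\Phi_i(Q)\le\frac{256}3R_i<86R_i$. Q.E.D.

**Proposition 5.2** *In polynomial time, one can find an admissible set or determine that there is none.*

**Proof:**

Let $S$ be a node of level $t$, and let $0\le k\le p$ and $0\le a\le nM$ be integers. Consider the choices of $Q(S)$ that have $k$ sites, have $\sum_{j\in Q(S)}a_j=a$, and satisfy (8) in the subtree of $S$. All of them have $f_Q(S)=\eta^a$. Let $V(S,k,a)$ be the minimum, over these choices, of
$$\max_{i\in S}\Big(\sum_{s=t_i}^tr_sf_Q(S_s(i))-86R_i\Big),$$
or $\infty$ if there is no such choice.

For isolated $S$, let $\Gamma_S$ be the set of pairs $(|Y|,\sum_{j\in Y}a_j)$ with $Y\subseteq Z_S$. It is computed by the usual subset-sum recursion. There are three cases.

- For a leaf $S=\{i\}$, $V(S,k,a)=r_t\eta^a-86R_i$ if $(k,a)\in\Gamma_S$ and $\eta^a\le1/8$. Otherwise it is $\infty$.
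- For any other isolated node,
$$V(S,k,a)=r_t\eta^a+\min_{(k',a')\in\Gamma_S}V(S^-,k-k',a-a').$$
- For a merged node with children $S^1,\dots,S^m$,
$$V(S,k,a)=r_t\eta^a+\min_{\sum k^l=k,\ \sum a^l=a}\ \max_l V(S^l,k^l,a^l).$$
This minimum is computed by adding one child at a time.

The recursions are valid because the reserved sets are disjoint and the term $r_t\eta^a$ is common to all $i\in S$.

For each root, take the least $k$ such that $V(S,k,a)\le0$ for some $a$. An admissible set exists exactly when these numbers exist and add up to at most $p$, and backtracking then produces one. There are at most $|A|T$ nodes, and all table entries have polynomial encoding length. Q.E.D.

**Proposition 5.3** *Given an admissible set $Q$, one can construct for every customer $i$ a route of cost at most $9360R_i$.*

**Proof:**

A *tour* of a node $S$ is an ordering of $Q(S)$, defined recursively. For an isolated node, it is a tour of its child, if there is one, followed by $Q\cap Z_S$ in the order given by (Z1). For a merged node, it is a concatenation of tours of its children, in any order. Tours are nonempty by (8).

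We prove two statements about any tour of a node $S$ of level $t$, by induction on $t$.

(a) The expected distance travelled along the tour, starting at its first center, is at most $4r_t$.

(b) If $S$ is not a leaf then, given that all centers of its first child have failed, the expected further distance along the tour is at most $22r_t$.

For a leaf, (a) follows from (Z1). Let $S$ be another node. All centers of $Q(S)$ are within $r_t$ of $S$, so by Proposition 3.1(i) any two are within $18r_t$ of each other.

If $S$ is isolated, the further distance is at most $18r_t+4r_t$. If $S$ is merged, each further child that is reached adds at most $18r_t+4r_{t-1}=19r_t$ in expectation. By independence, the $l$-th further child is reached with conditional probability at most $8^{-(l-1)}$. The total is at most $\frac87\cdot19r_t<22r_t$. This proves (b). Statement (a) follows, since $4r_{t-1}+\frac18\cdot22r_t<4r_t$.

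Give a representative $i$ a tour of $S_T(i)$ in which $S_{t-1}(i)$ is the first child of $S_t(i)$ for every $t>t_i$. Its first center is within $r_{t_i}$ of $i$. Since $\pi=r_T$, its cost is at most
$$5r_{t_i}+\sum_{t=t_i+1}^T22\,r_tf_Q(S_{t-1}(i))+r_Tf_Q(S_T(i))\le5r_{t_i}+88\,\Phi_i(Q)\le8848R_i, \tag{10}$$
by (4) and (9).

A customer $i$ who follows $u$ uses the route of $u$. By Proposition 3.1(iii), this costs at most $512R_i+8848R_u\le9360R_i$. Q.E.D.

**Proof of Theorem 2.1:**

Propositions 5.1 to 5.3 solve the decision version of $(\mathrm P_C)$ under assumption (3). It remains to treat informed customers, to remove that assumption, and to choose the targets.

*Informed customers.* Reserve all available sites, that is, put $Z_S=F_S$. Suppose $I_i(Q^*)\le R_i$ for all $i$, and put $X_i(r)=Q^*\cap B(i,r)$. Then (5) holds by (2). Let $Q$ be the set of reserved sites of $Q^*$. For an isolated node $S$ of level $t$ and $i\in S$, we have $Q(S)\supseteq X_i(r_t)$, so (6) holds. Propositions 5.1 and 5.2 therefore apply unchanged.

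For a representative $i$, the centers of $Q(S_t(i))$ are within $17r_t$ of $i$, and those of her leaf are within $r_{t_i}$. So for any admissible $Q$, the left side of (10) bounds $I_i(Q)$. If $i$ follows $u$, then $I_i(Q)\le d_{iu}+I_u(Q)$. We again obtain the bound $9360R_i$.

*Rounding.* Given arbitrary probabilities and targets, let $M$ be the least nonnegative integer with $\eta^M(n+1)\pi\le\min_iR_i/50$. It is polynomial in the size of the data. Let $a_j$ be the largest integer in $[0,M]$ with $\eta^{a_j}\ge q_j$, and put $\tilde q_j=\eta^{a_j}$. Since $\eta^n\ge49/50$, every $X\subseteq J$ satisfies
$$q(X)\le\tilde q(X)\le\tfrac{50}{49}\,q(X)+\eta^M .$$
By (1) and (2), rounding does not decrease any cost, and a cost of at most $R_i$ becomes at most $\frac{50}{49}R_i+\frac1{50}R_i<1.05R_i$. Run the decision procedure with probabilities $\tilde q_j$ and targets $1.05R_i$. It succeeds whenever the original targets are achievable. When it succeeds, the true costs are at most $9828R_i$.

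*Choosing the targets.* All costs are rationals of polynomial encoding length. So every positive weighted cost is at least $2^{-b}$, for an integer $b$ polynomial in the input size. Use the targets $R_i=z/w_i$. Start with $z=2^{-b}/10^4$, and multiply $z$ by $1.01$ until the procedure succeeds. This takes polynomially many steps, since the targets are achievable once $z\ge\pi\max_iw_i$.

If the first value of $z$ succeeds, the solution has objective value zero. Otherwise the optimum exceeds $z/1.01$, and the ratio is at most $1.01\cdot9828<10^4$. Finally, add arbitrary centers until there are exactly $p$. Q.E.D.

Two features of the algorithm are worth noting.

- The guarantee is individual. Taking $w_i=1/R_i$ shows that any achievable profile of expected costs can be met, for all customers at once, within the same factor.
- The factor does not deteriorate as failure probabilities approach 1, although a customer may then have to try very many centers.

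## 6 Comparison of closest-center and informed customers

We now bound $N_i$ in terms of $I_i$ for an arbitrary set of centers. In Example 2.1 the customer is drawn to centers whose own surroundings are poorly served. Part (a) below shows that this cannot do much harm when those centers are customers too.

**Proposition 6.1** *Let $Q\subseteq J$.*

*(a) If $Q\subseteq A$ and $\bar q<1$, then $\max_{i\in A}N_i(Q)\le\dfrac{55}{(1-\bar q)^3}\max_{i\in A}I_i(Q)$.*

*(b) If $\bar q<1/2$, then $N_i(Q)\le\dfrac2{1-2\bar q}\,I_i(Q)$ for every $i\in A$.*

**Proof:**

Let $j_1,\dots,j_m$ be the closest-center route of $i=j_0$. Put $\ell_k=d_{j_kj_{k+1}}$ and $W=\sum_{k<m}P_k\ell_k$. Write $G_x(r)=q(Q\cap B(x,r))$. The penalty term $\pi q(Q)$ is at most $I_i(Q)$ by (2), so it remains to bound $W$.

(a) Fix any $R>\max_{x\in A}I_x(Q)$. By (2), $G_x(r)\le R/r$ for all $x\in A$ and $0<r\le\pi$.

Let $k(r)$ be the first index with $\ell_k>r$, and let $P(r)=P_{k(r)}$. If there is no such index, put $P(r)=0$. Since $P_{k+1}\le\bar qP_k$,
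$$W=\int_0^\pi\sum_{k:\,\ell_k>r}P_k\,dr\le\frac1{1-\bar q}\int_0^\pi P(r)\,dr .$$

Suppose that $16R\le r\le\pi$ and that $k(r)$ exists. Put $s=\sqrt{rR}\le r/4$, $x=j_{k(s)}$ and $y=j_{k(r)}$. Both $x$ and $y$ belong to $A$, and $k(s)\le k(r)$. By the closest-center rule, all centers in $B(x,s)\cup B(y,r)$ are among the first $k(r)$ tried. There are three cases.

1. If $d_{iy}\le3r/4$, then $B(i,r/4)\subseteq B(y,r)$. So $P(r)\le G_i(r/4)$.
2. If $d_{xy}>r/2$, then $B(x,s)$ and $B(y,r/4)$ are disjoint. So $P(r)\le\frac Rs\cdot\frac{4R}r=4(R/r)^{3/2}$.
3. Otherwise $d_{ix}>r/4$. The customer reached $x$ by steps of length at most $s$, so $k(s)>r/(4s)$. Hence $P(r)\le\exp\big(-(1-\bar q)\sqrt{r/R}\,/4\big)$.

The integrals of these three bounds over $16R\le r\le\pi$ are at most $4R$, $2R$ and $32R/(1-\bar q)^2$, respectively. The range $r<16R$ contributes at most $16R$. Thus $W\le54R/(1-\bar q)^3$. Adding the penalty term and letting $R$ decrease to $\max_xI_x(Q)$ proves (a).

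(b) For $k<m$, let $D_k$ be the distance from $i$ to the closest center outside $\{j_1,\dots,j_k\}$. The rule and the triangle inequality give $\ell_k\le D_k+\sum_{l<k}\ell_l$. Therefore
$$W\le\sum_kP_kD_k+\sum_l\ell_l\sum_{k>l}P_k\le\sum_kP_kD_k+\frac{\bar q}{1-\bar q}\,W .$$
If $D_k>r$, all centers in $B(i,r)$ have been tried, so $P_k\le G_i(r)$. Applying this to the first such $k$ gives
$$\sum_kP_kD_k=\int_0^\pi\sum_{k:\,D_k>r}P_k\,dr\le\frac{I_i(Q)}{1-\bar q}.$$
The two inequalities yield $W\le I_i(Q)/(1-2\bar q)$, and (b) follows. Q.E.D.

**Proof of Theorem 2.2:**

Let $Q$ be the solution of $(\mathrm P_I)$ given by Theorem 2.1. Since $I_i\le N_i$, the optimal value of $(\mathrm P_I)$ is at most that of $(\mathrm P_N)$. So $\max_iw_iI_i(Q)$ is at most $10^4$ times the optimal value of $(\mathrm P_N)$. Now apply the corresponding part of Proposition 6.1 to $Q$. Q.E.D.

## 7 Conclusions

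The assumption that the backup center always works is not needed in order to locate centers with a performance guarantee. With metric distances, independent failures and a common penalty, the largest expected cost of customers who follow their best routes can be approximated within a constant factor, whatever the failure probabilities. Under the closest-center rule, the general problem has a threshold at probability 1/2. That threshold disappears in the unweighted setting where every site is a customer.

The constant $10^4$ has not been optimized, and it is too large to serve as a practical error bound. It is far from the lower bounds 2 and 3 inherited from the p-center problem. Our proofs do not cover the median objective, where some groups of customers may be left with almost no centers, so that merging no longer guarantees a backup. Capacities and correlated failures also remain to be studied.
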